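\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\esq}{\epsilon_{sq}}

\title{Remainder Bounds for Treatment Effect Meta-Learners:\\ From Three Calculations to One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heterogeneous treatment effects are often estimated by regressing a pseudo-outcome on covariates. Because the pseudo-outcome contains estimated nuisance functions, it is biased, and the size of this bias guides the choice of method. The main theorem of \citet{curth} bounds it for the regression-adjusted, propensity-weighted and doubly robust learners, with a separate calculation for each. We prove all three bounds at once, with the same constants and rates. After writing the learners in a common form known from off-policy evaluation, the bias is an inner product of two independent vectors in the plane, and the theorem follows from one application of the Cauchy--Schwarz inequality. The same formula covers the plug-in learner and yields the best possible constants.
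\end{abstract}

\section{INTRODUCTION}

A treatment can help some individuals and harm others, so decisions in medicine and policy often depend on the conditional average treatment effect (CATE). Individual effects are never observed, which rules out estimating CATE by direct regression. Two-step meta-learners get around this by first estimating the outcome regressions or the propensity score, and then using these estimates to build a pseudo-outcome that stands in for the missing effect.

Errors in the first step bias the pseudo-outcome. Theorem~1 of \citet{curth} bounds the mean square of this bias, called the \textit{remainder}, for learners based on regression adjustment (RA), propensity weighting (PW) and their doubly robust combination (DR). The three bounds involve the outcome error, the propensity error and their product, respectively. The existing proof is elementary, but it derives three bias formulas and then bounds each of them in turn. We show that one formula and one bound suffice.

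\textbf{Contributions} First, we give a self-contained proof of the full theorem that computes a single conditional mean and applies Cauchy--Schwarz once. It rests on two observations: the RA-learner is the DR-learner with its inverse propensity weights replaced by one, and the independence that sample splitting provides for the DR-learner holds automatically for the other two. Second, as a by-product that the proof does not need, we identify the optimal constant in each bound.

\subsection{Related Work}

The closest work is \citet{curth}, who prove the RA and PW bounds and reproduce the proof of the DR bound from \citet[Theorem 2 and Corollary 1]{kennedy}. Theirs is the simplest proof of the whole theorem that we know of. \citet{frauen} extend the rates to treatments given over time. \citet{acharki} treat multi-valued versions of the three pseudo-outcomes together as affine functions of the outcome, in order to study least squares estimators in a linear model.

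The identity we use is not new. The product form of the bias is the familiar reason for the double robustness of augmented inverse propensity weighting \citep{robins}. In off-policy evaluation, \citet{dudik} write the bias as a multiplicative propensity error times an additive regression error, and obtain the bias of propensity weighting by setting the regression to zero. \citet{su19,su20} give bias formulas for general weights, including clipped weights; our unit weights correspond to clipping at one. Reading regression adjustment as imputation of the missing outcome underlies the X-learner of \citet{kunzel}. Our contribution is to combine these ideas into a single proof of the three remainder bounds. We derive the identity in one line and rely on none of these results.

\section{PROBLEM DEFINITION}

An observation $(Y,X,W)$ consists of a real outcome, covariates in $\mathbb{R}^d$ and a treatment in $\{0,1\}$. The nuisance functions are $\pi(x)=\mathbb{P}(W=1\mid X=x)$ and $\mu_w(x)=\E[Y\mid W=w,X=x]$. With potential outcomes $Y(0)$ and $Y(1)$, the target is $\tau(x)=\E[Y(1)-Y(0)\mid X=x]$.

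\begin{assumption}\label{a:id}[Identification]
We have $Y=Y(W)$, the pair $(Y(0),Y(1))$ is independent of $W$ given $X$, and $0<\pi(x)<1$.
\end{assumption}

This standing assumption serves only to give $\tau=\mu_1-\mu_0$. Two independent i.i.d.\ samples $\D_0$ and $\D_1$ of size $n$ are available. The first produces estimates $\hat\eta=(\hat\mu_0,\hat\mu_1,\hat\pi)$, and the second is used for the pseudo-outcome regression. From now on $(Y,X,W)$ denotes an observation from $\D_1$, so it is independent of $\hat\eta$. To treat the two arms alike, we write
\[
I_w=\mathbf{1}\{W=w\},\qquad \pi_1=\pi,\quad \pi_0=1-\pi,\qquad \hat\pi_1=\hat\pi,\quad \hat\pi_0=1-\hat\pi .
\]

\section{UNIFYING CATE META-LEARNERS}

With all functions evaluated at $X$, the pseudo-outcomes studied by \citet{curth} are
\begin{align}
\tilde Y_{RA,\hat\eta}&=W(Y-\hat\mu_0)+(1-W)(\hat\mu_1-Y),\label{e:ra}\\
\tilde Y_{PW,\hat\eta}&=\Big(\frac{W}{\hat\pi}-\frac{1-W}{1-\hat\pi}\Big)Y,\label{e:pw}\\
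\tilde Y_{DR,\hat\eta}&=\Big(\frac{W}{\hat\pi}-\frac{1-W}{1-\hat\pi}\Big)Y+\Big(1-\frac{W}{\hat\pi}\Big)\hat\mu_1-\Big(1-\frac{1-W}{1-\hat\pi}\Big)\hat\mu_0.\label{e:dr}
\end{align}
Each is a difference $Z_1-Z_0$ of two imputed outcomes
\begin{equation}\label{e:z}
Z_w=a_wI_wY+(1-a_wI_w)\,m_w .
\end{equation}
Here $m_w$ is an initial guess for the outcome in arm $w$, and $a_w$ is the weight given to $Y$ when that arm is observed. Table~\ref{t:choices} lists the choices.

\begin{table}[h]
\centering
\caption{The weight and the guess that define each learner.}\label{t:choices}
\medskip
\begin{tabular}{lcc}
\toprule
Learner & Weight $a_w$ & Guess $m_w$\\
\midrule
RA & $1$ & $\hat\mu_w$\\
PW & $1/\hat\pi_w$ & $0$\\
DR & $1/\hat\pi_w$ & $\hat\mu_w$\\
\bottomrule
\end{tabular}
\end{table}

\section{THEORETICAL ANALYSIS OF THE REMAINDERS}

Let $\esq(\hat f(x))=\E[(\hat f(x)-f(x))^2]$, and let $\lesssim$ denote inequality up to a constant that does not depend on $n$. The remainder of learner $l$ at $x$ is
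\[
R^2_{l,\hat\eta}(x)=\E\Big[\big(\E[\tilde Y_{l,\hat\eta}\mid X=x,\D_0]-\tau(x)\big)^2\Big].
\]
We need only the following parts of the original assumptions (see Supplement~\ref{s:ass}).

\begin{assumption}\label{a:est}[Estimated propensities]
For some $\delta>0$, we have $\delta\le\hat\pi(x)\le1-\delta$.
\end{assumption}

\begin{assumption}\label{a:dgp}[Boundedness and first-stage rates]
For some $C,\omega>0$, we have $|\mu_w(x)|\le C$ and $\omega\le\pi(x)\le1-\omega$. The functions $\mu_w$ and $\pi$ have smoothness $\alpha_w$ and $\beta$, and their estimators attain the corresponding rates of \citet{stone}:
\[
\esq(\hat\mu_w(x))\lesssim n^{\frac{-2\alpha_w}{2\alpha_w+d}},\qquad \esq(\hat\pi(x))\lesssim n^{\frac{-2\beta}{2\beta+d}}.
\]
\end{assumption}

\begin{theorem}\label{t:main}[Remainder bounds; \citealp{curth}, Theorem 1]
Let Assumptions \ref{a:est} and \ref{a:dgp} hold.

\noindent (1) The RA-learner satisfies
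\[
R^2_{RA,\hat\eta}(x)\le2(1-\omega)^2\sum_w\esq(\hat\mu_w(x))\lesssim n^{\frac{-2\alpha_0}{2\alpha_0+d}}+n^{\frac{-2\alpha_1}{2\alpha_1+d}}.
\]
(2) The PW-learner satisfies
\[
R^2_{PW,\hat\eta}(x)\le\frac{4C^2}{\delta^2}\,\esq(\hat\pi(x))\lesssim n^{\frac{-2\beta}{2\beta+d}}.
\]
(3) When $\hat\pi$ and $(\hat\mu_0,\hat\mu_1)$ come from separate, hence independent, sub-samples of $\D_0$, the DR-learner satisfies
\[
R^2_{DR,\hat\eta}(x)\le\frac{2}{\delta^2}\,\esq(\hat\pi(x))\sum_w\esq(\hat\mu_w(x))\lesssim n^{-2\left(\min_w\frac{\alpha_w}{2\alpha_w+d}+\frac{\beta}{2\beta+d}\right)}.
\]
\end{theorem}

\textbf{Why One Inequality Suffices}
The proof, given in full in Supplement~\ref{s:proof}, shows that passing from the guess $m_w$ to $Z_w$ multiplies the bias in arm $w$ by $1-a_w\pi_w$. All three bounds are then the same statement:
\[
R^2_{l,\hat\eta}(x)\le\underbrace{\E\sum_w(1-a_w\pi_w)^2}_{\text{error of the weights}}\ \cdot\ \underbrace{\E\sum_w(m_w-\mu_w)^2}_{\text{error of the guesses}}.
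\]
Every learner therefore has a product bound. The RA-learner does not estimate its weights, and pays the constant $2(1-\omega)^2$ for the first factor. The PW-learner does not estimate its guesses, and pays $2C^2$ for the second. The DR-learner estimates both, so both factors shrink.

\textbf{Comparison with the Existing Proof}
The proof in \citet{curth} evaluates and rearranges three conditional expectations, each involving both arms, and then bounds three different squares. Ours evaluates one conditional expectation, for a single arm, and bounds one square. What remains specific to a learner is the substitution of its row of Table~\ref{t:choices}. No additional tool or assumption is needed, and nothing is lost in the constants.

\section{CONCLUSION}

We obtained the RA, PW and DR remainder bounds from one identity and one use of Cauchy--Schwarz. The argument shows that these learners differ in whether they estimate a weight, a guess or both, and it traces each constant in the theorem to one of these choices. It applies unchanged to any other weights and guesses that are fit independently of each other on $\D_0$.

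\begin{thebibliography}{99}

\bibitem[Acharki et~al.(2023)]{acharki}
Acharki, N., Lugo, R., Bertoncello, A., and Garnier, J. (2023). Comparison of meta-learners for estimating multi-valued treatment heterogeneous effects. \textit{ICML}. arXiv:2205.14714.

\bibitem[Curth and van~der Schaar(2021)]{curth}
Curth, A. and van der Schaar, M. (2021). Nonparametric estimation of heterogeneous treatment effects: From theory to learning algorithms. \textit{AISTATS}. arXiv:2101.10943.

\bibitem[Dud\'ik et~al.(2011)]{dudik}
Dud\'ik, M., Langford, J., and Li, L. (2011). Doubly robust policy evaluation and learning. \textit{ICML}. arXiv:1103.4601.

\bibitem[Frauen et~al.(2024)]{frauen}
Frauen, D., Hess, K., and Feuerriegel, S. (2024). Model-agnostic meta-learners for estimating heterogeneous treatment effects over time. arXiv:2407.05287.

\bibitem[Kennedy(2020)]{kennedy}
Kennedy, E.~H. (2020). Optimal doubly robust estimation of heterogeneous causal effects. arXiv:2004.14497 (numbering as in the 2020 version).

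\bibitem[K\"unzel et~al.(2019)]{kunzel}
K\"unzel, S.~R., Sekhon, J.~S., Bickel, P.~J., and Yu, B. (2019). Metalearners for estimating heterogeneous treatment effects using machine learning. \textit{PNAS}, 116(10):4156--4165.

\bibitem[Robins and Rotnitzky(1995)]{robins}
Robins, J.~M. and Rotnitzky, A. (1995). Semiparametric efficiency in multivariate regression models with missing data. \textit{Journal of the American Statistical Association}, 90(429):122--129.

\bibitem[Stone(1980)]{stone}
Stone, C.~J. (1980). Optimal rates of convergence for nonparametric estimators. \textit{Annals of Statistics}, 8(6):1348--1360.

\bibitem[Su et~al.(2019)]{su19}
Su, Y., Wang, L., Santacatterina, M., and Joachims, T. (2019). CAB: Continuous adaptive blending for policy evaluation and learning. \textit{ICML}. arXiv:1811.02672.

\bibitem[Su et~al.(2020)]{su20}
Su, Y., Dimakopoulou, M., Krishnamurthy, A., and Dud\'ik, M. (2020). Doubly robust off-policy evaluation with shrinkage. \textit{ICML}. arXiv:1907.09623.

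\end{thebibliography}

\appendix
\section*{SUPPLEMENTARY MATERIALS}

\section{ASSUMPTIONS AND ADDITIONAL ANALYSES}

Nothing in this section is used to prove Theorem~\ref{t:main}.

\subsection{Relation to the Original Assumptions}\label{s:ass}

As in \citet{curth}, the first-stage rates are hypotheses on the estimators actually used; in part (3) they refer to the estimators fit on the sub-samples. Those authors also assume that $\tau$ is smooth and that the second-stage regression is stable. These two conditions enter when the remainder is combined with an oracle inequality of \citet{kennedy} to bound the final estimation error. That step lies outside their Theorem~1, so we have omitted both conditions.

\subsection{Further Consequences of the Common Form}

\paragraph{The plug-in learner}
Taking $a_w=0$ and $m_w=\hat\mu_w$ in \eqref{e:z} gives $Z_1-Z_0=\hat\mu_1-\hat\mu_0$, and the error of the weights equals $2$. The same proof thus yields $\esq(\hat\mu_1(x)-\hat\mu_0(x))\le2\sum_w\esq(\hat\mu_w(x))$, the bound for the fourth class of learners in \citet{curth}.

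\paragraph{Optimal constants}
The constants in Theorem~\ref{t:main} allow for the worst case in both arms at once. Since the two treatment probabilities sum to one, they can be improved.

\begin{corollary}\label{c:sharp}
Let $\delta<1/2$. The constants $2(1-\omega)^2$, $4C^2/\delta^2$ and $2/\delta^2$ in Theorem~\ref{t:main} can be replaced by
\[
\omega^2+(1-\omega)^2,\qquad \frac{C^2}{\delta^2(1-\delta)^2},\qquad \frac1{\delta^2}+\frac1{(1-\delta)^2},
\]
respectively. Under the stated assumptions, none of these can be lowered.
\end{corollary}

\section{PROOFS}

\subsection{Proof of Theorem \ref{t:main}}\label{s:proof}

Substituting the PW and DR rows of Table~\ref{t:choices} into $Z_1-Z_0$ gives \eqref{e:pw} and \eqref{e:dr} term by term. In the RA row, $Z_w$ equals $Y$ if $W=w$ and $\hat\mu_w$ otherwise, which gives \eqref{e:ra}.

Fix $x$, drop it from the notation, and put $u_w=1-a_w\pi_w$ and $e_w=m_w-\mu_w$. Given $X=x$ and $\D_0$, the quantities $a_w$ and $m_w$ are constants, $I_w$ has mean $\pi_w$, and $I_wY$ has mean $\pi_w\mu_w$. Hence
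\begin{equation}\label{e:bias}
\E[Z_w\mid X=x,\D_0]=a_w\pi_w\mu_w+(1-a_w\pi_w)m_w=\mu_w+u_we_w .
\end{equation}
The vectors $u=(u_0,u_1)$ and $e=(e_0,e_1)$ are independent: $u$ is non-random for RA, $e$ is non-random for PW, and they come from separate sub-samples for DR. By \eqref{e:bias} and Cauchy--Schwarz in $\mathbb{R}^2$,
\begin{equation}\label{e:cs}
R^2_{l,\hat\eta}=\E\big[(u_1e_1-u_0e_0)^2\big]\le\E\big[\|u\|^2\|e\|^2\big]=\E\|u\|^2\cdot\E\|e\|^2 .
\end{equation}
Since $|1-\pi_w|\le1-\omega$, $|1-\pi_w/\hat\pi_w|=|\hat\pi-\pi|/\hat\pi_w\le|\hat\pi-\pi|/\delta$ and $|\mu_w|\le C$,
\[
\E\|u\|^2\le\begin{cases}2(1-\omega)^2&\text{if }a_w=1,\\ 2\,\esq(\hat\pi)/\delta^2&\text{if }a_w=1/\hat\pi_w,\end{cases}
\qquad
\E\|e\|^2\le\begin{cases}2C^2&\text{if }m_w=0,\\ \sum_w\esq(\hat\mu_w)&\text{if }m_w=\hat\mu_w.\end{cases}
\]
Multiplying gives the three bounds. The rates follow by inserting Assumption~\ref{a:dgp} and, in part (3), bounding the sum over $w$ by twice its larger term. \qed

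\subsection{Proof of Corollary \ref{c:sharp}}

\textit{Upper bounds.} For RA we have $\|u\|^2=\pi^2+(1-\pi)^2$, and for DR we have $\|u\|^2=(\hat\pi-\pi)^2\big(\hat\pi^{-2}+(1-\hat\pi)^{-2}\big)$. The functions $t^2+(1-t)^2$ and $t^{-2}+(1-t)^{-2}$ are convex and symmetric about $1/2$. Their maxima on $[\omega,1-\omega]$ and $[\delta,1-\delta]$ are therefore attained at $\omega$ and $\delta$, respectively, and \eqref{e:cs} gives the first and third constants. For PW,
\[
|u_1e_1-u_0e_0|\le C(|u_0|+|u_1|)=\frac{C\,|\hat\pi-\pi|}{\hat\pi(1-\hat\pi)}\le\frac{C\,|\hat\pi-\pi|}{\delta(1-\delta)} .
\]
Squaring and taking expectations gives the second constant.

\textit{Optimality.} Let $X$ be uniform on $[0,1]^d$, and take all true and estimated nuisance functions to be constant in $x$.

For RA, the bias $u_1e_1-u_0e_0$ equals $(1-\pi)e_1-\pi e_0$. Equality holds for $\pi=\omega$, $\mu_0=\mu_1=0$, $\hat\mu_1=(1-\omega)/n$ and $\hat\mu_0=-\omega/n$.

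For PW and DR, the bias equals\footnote{The DR expression in the supplement of \citet{curth} has the opposite overall sign, which has no effect after squaring.}
\[
(\hat\pi-\pi)\Big(\frac{e_1}{\hat\pi}+\frac{e_0}{1-\hat\pi}\Big).
\]
Take $\pi=1/2$. Let $\hat\pi=\delta$ if the first covariate of its first training observation is at most $1/n$, and $\hat\pi=1/2$ otherwise. Equality then holds for PW with $\mu_0=\mu_1=C$, and for DR with $\mu_0=\mu_1=0$, $\hat\mu_1=1/(n\delta)$ and $\hat\mu_0=1/(n(1-\delta))$.

In each example both sides of the bound are positive. The true functions are infinitely smooth, and the estimators used by the learner have mean squared error $O(1/n)$, so the rate conditions of Assumption~\ref{a:dgp} hold. \qed

\end{document}
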